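# Decentralized linear quadratic systems with a partially observed major agent and non-Gaussian noise: limits of efficient control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear quadratic system with one major agent, one minor agent, and nested information is studied. When the major agent observes its own state, Afshari and Mahajan showed that Riccati gains applied to state estimates are optimal for independent noise with arbitrary finite-variance laws. It is shown that, under standard complexity assumptions, no efficiently implementable analogue holds when the major agent observes only a linear function of its state. The example is a single time-invariant plant with 16 states, two scalar inputs, and horizon seven. Only the discrete noise laws and two terminal weights $\lambda,\mu$ vary, and exact filtering takes polynomial time. Zero control is always within a factor $1+3\lambda$ of optimal. For any fixed $\gamma\in(0,1)$, if one-way functions secure against polynomial-size circuits exist, then polynomial-size controllers cannot guarantee a factor $\lambda^\gamma$, even with polynomially bounded weights and unlimited design time. For unrestricted weights, such controllers exist if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Approximating the optimal cost within $\lambda^\gamma$ is $\mathsf{PSPACE}$-complete in general and $\mathsf{BQP}$-complete for polynomially bounded weights.

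## I. Introduction

The practical value of a separation theorem is that it confines the difficulty of a control problem to the filter. In centralized linear quadratic control, non-Gaussian noise may make the conditional mean of the state hard to compute. Once that mean is available, however, one matrix multiplication gives the optimal action.

Afshari and Mahajan [1] extended this conclusion to decentralized systems in which a major agent influences several minor agents and is not influenced by them. Their optimal strategy is linear in the agents' minimum mean squared error (MMSE) estimates, with gains that do not depend on the noise laws. They assume that every agent observes the major agent's state. For Gaussian noise and one minor agent this assumption is unnecessary. Linear strategies are then optimal [2], and Lessard and Nayyar [3] compute them with effort comparable to that of the centralized problem.

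Thus either the Gaussian assumption or the perfect observation of the major state can be dropped. It is natural to ask whether both can. The resulting problem is still partially nested and strictly convex, and the agents have no reason to signal. For general nonlinear non-Gaussian models, [3, Sec. 4.3] describes a sufficient statistic involving beliefs about beliefs. That description leaves open whether linear dynamics and quadratic cost admit a simple controller.

The classical hardness results do not settle this question. The discrete Witsenhausen problem [4], [5] has nonclassical information, and the results for decentralized Markov decision processes [6] use finite action sets and general costs. Papadimitriou and Tsitsiklis [7] gave evidence that precomputation cannot make optimal policies of partially observed Markov decision processes easy to implement. Their obstruction is already present with one controller and does not concern linear quadratic models. Recent $\mathsf{BQP}$-completeness results for linear quadratic regulators [8], [9] use succinctly described plants of exponential dimension.

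We work with one fixed plant, for which filtering is easy. The noise laws are discrete and may change with time. They form the input, together with two weights $\lambda,\mu$. Doing nothing costs at most $1+3\lambda$ times the optimum. For every fixed $\gamma\in(0,1)$, we prove the following.

- If one-way functions secure against polynomial-size circuits exist, then polynomial-size strategies cannot guarantee a factor $\lambda^\gamma$, even for polynomially bounded weights (Theorem 1).
- For weights written in binary, polynomial-size strategies can guarantee this factor if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ (Theorem 2).
- Approximating the optimal cost within this factor is $\mathsf{PSPACE}$-complete. For polynomially bounded weights it is complete for quantum polynomial time (Theorem 3).

The first two results allow unlimited offline computation. They therefore apply to every controller that evaluates the filters and processes their outputs by an efficient rule, however that rule was designed.

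The main step of the proof uses rare disturbances and a penalty on disagreement to make two nested agents solve an exponentially large system of linear equations. The equations are stored in the noise laws. Several supporting ideas are borrowed. Encoding circuits by linear equations is standard, as is the relation between conditioning and the classes $\mathsf{BQP}$ and $\mathsf{PSPACE}$ [10], [11]. Reductions to equations of restricted form appear in [12], and the use of unlikely events to link information sets recalls the electronic mail game [13]. The cryptographic argument uses inner-product bits [14] and isolation by hashing [15].

### A. Notation

We write $e_i$ for a standard basis vector and $S_d$ for the shift $(a_1,\dots,a_d)\mapsto(a_2,\dots,a_d,0)$. For $\varphi:\{0,1\}^n\to\mathbb R$, let
$$\|\varphi\|^2=2^{-n}\sum_q\varphi(q)^2 .$$
The constant function one is $\mathbf 1$. A *subcube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates, and $\Pi_C$ is multiplication by the indicator of $C$.

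The class $\mathsf{P/poly}$ consists of languages with polynomial-size Boolean circuits, and $\mathsf{BQP}$ is understood as a class of promise problems. A polynomial-time function $\Phi:\{0,1\}^r\to\{0,1\}^r$, $r\ge1$, is *one-way* if every polynomial-size circuit family finds a preimage of $\Phi(x)$, for uniform $x$, with probability $r^{-\omega(1)}$. Throughout, $\gamma\in(0,1)$ is fixed.

## II. Model and problem formulation

### A. Problem formulation

*1) System dynamics.* The major agent has state $x_0(t)\in\mathbb R^7$ and the minor agent has state $x_1(t)\in\mathbb R^9$. Their inputs are scalar. For $t=1,\dots,6$,
$$
\begin{aligned}
x_0(t+1)&=S_7x_0(t)+w_0(t),\\
x_1(t+1)&=\operatorname{diag}(S_6,S_3)\,x_1(t)+e_6u_1(t)+e_9u_0(t),
\end{aligned}
$$
with $x_1(1)=0$. Consequently, $x_1(7)=(u_1(1{:}6),u_0(4{:}6))$.

Let $\xi$ be uniform on $\{0,1\}^n$, and let $D,W_1,W_2,W_3$ be finitely supported integer random variables. These five objects are independent. Let $b\in\{-1,0,1\}$ be a zero-mean function of $D$. Define a three-step random walk by
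$$Z_1=4^nD+\sum_{i=1}^n4^{i-1}\xi_i,\qquad Z_{j+1}=Z_j+W_j,\quad j=1,2,3 .$$
The initial state and disturbances are
$$x_0(1)=(0,0,0,Z_1,Z_1,Z_1,b),$$
$$w_0(1)=W_1(e_3+e_4+e_5),\qquad w_0(2)=W_2(e_2+e_3),\qquad w_0(3)=W_3e_1,$$
and $w_0(t)=0$ for $t\ge4$. They are independent, and
$$x_0(4)=(Z_4,Z_3,Z_2,b,0,0,0),\qquad x_0(7)=be_1 .$$
Subtracting their means, as in [1], shifts the states by known constants and leaves the terminal state unchanged. We keep the uncentered variables for convenience.

*2) Information structure.* The major agent observes $y_0(t)=e_1^\intercal x_0(t)$, while the minor agent observes the entire state:
$$
\begin{aligned}
I_0(t)&=\{y_0(1{:}t),u_0(1{:}t-1)\},\\
I_1(t)&=\{x_0(1{:}t),x_1(1{:}t),u_0(1{:}t-1),u_1(1{:}t-1)\}.
\end{aligned}
$$
This structure is partially nested. Replacing $y_0$ by $x_0$ gives the state-feedback case of [1].

*3) Admissible control strategies.* Each action may be any function of the corresponding information. A strategy has *size* at most $s$ if Boolean circuits with $s$ gates in total compute its actions from the binary encodings of the observations. Each action is output as a ratio of integers.

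*4) System performance and control objective.* Put $F_j=u_1(j)$ and $G_j=u_0(7-j)$ for $j=1,2,3$. The per-step cost is $u_0(t)^2+u_1(t)^2$, and the terminal cost is
$$\lambda(F_1-F_2-F_3-b)^2+\mu\sum_{j=1}^3(F_j-G_j)^2,$$
where $\lambda\ge2$ and $\mu\ge1$ are integers. This is a positive semidefinite quadratic form in the terminal state. We denote the expected total cost by $J$ and its minimum by $J^*$.

An *instance* lists $n$ in unary, the weights in binary, and the laws of $(D,b),W_1,W_2,W_3$ as tables with rational probabilities. Its length is $\ell$. In a *well-conditioned instance* the weights are written in unary, so $\lambda,\mu\le\ell$.

**Problem 1.** Determine whether there is a polynomial $P$ such that every instance has a strategy of size at most $P(\ell)$ with $J\le\lambda^\gamma J^*$.

**Problem 2.** Given an instance and an integer $\theta\ge1$, distinguish $J^*\le\theta$ from $J^*\ge\lambda^\gamma\theta$.

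### B. Roadmap of the solution approach

Section III reduces the model to a team with six scalar decisions. It then translates circuits into linear constraints, and linear constraints into noise laws. Under this translation, the first action of any good strategy approximately solves the constraints. Sections IV and V apply the translation to Problems 1 and 2.

## III. Preliminary results

### A. Static reduction and filtering

The major agent's observations are $y_0(1{:}6)=(0,0,0,Z_4,Z_3,Z_2)$. Under a fixed strategy, the past actions in an agent's information are functions of the values of the walk that it has seen. Also, $Z_1$ determines $(D,\xi,b)$. The information constraints are therefore
$$F_j=F_j(Z_1,\dots,Z_j),\qquad G_j=G_j(Z_{j+1},\dots,Z_4). \tag{1}$$
In words, the minor agent watches the walk forward and the major agent watches it backward.

The remaining actions only add their squares to the cost, so we set them to zero. Then
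$$J=\mathbb E\Big[\sum_{j=1}^3(F_j^2+G_j^2)+\lambda(F_1-F_2-F_3-b)^2+\mu\sum_{j=1}^3(F_j-G_j)^2\Big]. \tag{2}$$

**Lemma 1.** The major agent's posterior on $\omega=(D,\xi,W_1,W_2,W_3)$ equals the prior for $t\le3$. Every other posterior of either agent has at most $\ell^3$ atoms, which can be listed with their exact probabilities in polynomial time.

*Proof.* In each of the latter cases the agent knows some $Z_j$. Enumerate the values of $(W_1,W_2,W_3)$. Each determines $Z_1$ and hence at most one pair $(D,\xi)$. Keep the candidates consistent with the observations and normalize their probabilities. ∎

Form a vector $u$ with one coordinate for each decision in (1) and each possible realization $\iota$ of its information. That coordinate is the action multiplied by $\sqrt{\mathbb P(\iota)}$. Let $\kappa=1+3\lambda+2\mu$.

**Lemma 2.** Every instance has the following properties.

- **(P1)** $J=u^\intercal Mu-2c^\intercal u+\lambda\mathbb E[b^2]$, where $I\preceq M\preceq\kappa I$ and $c^\intercal c\le3\lambda^2$. Each row of $M$ has at most $6\ell^3$ nonzero entries, which can be listed to polynomially many bits in polynomial time.
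- **(P2)** The zero strategy costs at most $(1+3\lambda)J^*$.
- **(P3)** The optimal cost, and any optimal action, can be compared with a given rational number in polynomial space.

See Appendix A for the proof.

### B. Register systems

A *register* is an unknown function $\varphi_k:\{0,1\}^n\to\mathbb R$, $k\ge1$. We also allow the fixed register $\varphi_0=0$. A *register system* is a list of constraints of two kinds.

- A *link* $(k,k',v)$, with $v\in\{-1,0,1\}^n$, requires $\varphi_k(q)=\varphi_{k'}(q+v)$ whenever both $q$ and $q+v$ belong to $\{0,1\}^n$.
- A *sum* $(k,k',k'',\beta)$, with $\beta\in\{0,1\}$, requires $\varphi_k=\varphi_{k'}+\varphi_{k''}+\beta\mathbf 1$.

A link to $\varphi_0$ can require a register to vanish on any chosen subcube, including a single point.

The *residual* of a constraint is the difference of its sides, extended by zero outside its domain. In a *$\delta$-solution*, every residual has norm at most $\delta$. The *size* $m$ of the system is $n$ plus the numbers of registers and constraints.

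We use four types of linear operators, called gates:

- the bit flip $(X_i\varphi)(q)=\varphi(q\oplus e_i)$;
- the sign change $\Delta_C=I-2\Pi_C$, where $C$ fixes at most three coordinates, with $\Delta_i$ denoting the case $C=\{q_i=1\}$;
- the Hadamard gate $H_i=(X_i+\Delta_i)/\sqrt2$;
- the reset $(V_i\varphi)(q)=\varphi(q-q_ie_i)$.

The first three are orthogonal, and $\|V_i\|=\sqrt2$. A *gate circuit* is a product of gates containing an even number of Hadamard gates. The CNOT and Toffoli operators have the form $H_i\Delta_CH_i$, so they are gate circuits.

**Lemma 3.** Let $U$ be a gate circuit with $L$ gates, of which $\nu$ are resets, and let $\Gamma=2^{(1+\nu)/2}$. One can construct in polynomial time a system with $O(L)$ registers and constraints, including registers $\varphi_{\rm in}$ and $\varphi_{\rm out}$, such that:

- **(G1)** Every $\varphi_{\rm in}$ extends to an exact solution with $\varphi_{\rm out}=U\varphi_{\rm in}$ and all norms at most $\Gamma\|\varphi_{\rm in}\|$.
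- **(G2)** Every $\delta$-solution satisfies $\|\varphi_{\rm out}-U\varphi_{\rm in}\|\le13L\Gamma\delta$.

See Appendix B for the proof.

### C. From register systems to noise laws

The construction rests on the following feature of (1). A jump $W_j$ is seen by neither $F_j$ nor $G_j$. If these decisions must agree both with and without the jump, their common value must be the same at its two ends. A jump $W_i$ with $i\ne j$ is seen by one of them, which can compensate for it. The three noise laws can therefore impose separate equality constraints on $F_1$, $F_2$, and $F_3$.

Fix a register system of size $m$ and an integer $\lambda\ge2$.

*Sites.* Create two sites $k,k^*$ for each register $k\ge1$, two sites $\tau,\tau'$ for each link, and one site $\sigma$ for each sum. Number these sites $1,\dots,K$, where $K\le2m$. Add their negatives and a site $0=0^*$. There are $N=2K+1\le5m$ sites. For a sum with constant $\beta$, put $b(\sigma)=\beta$ and $b(-\sigma)=-\beta$. Put $b=0$ elsewhere.

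*Edges.* An edge is a triple $(s,s',v)$ with tail $s$ and head $s'$. The sets $E_1,E_2,E_3$ contain the following edges and their mirror images $(-s,-s',v)$.

| Source | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|
| register $k\ge1$ | $(k,k^*,0)$ | $(k^*,0,0)$ | $(k,0,0)$ |
| link $(k,k',v)$ | $(k,\tau,0),\ (\tau,\tau',v),\ (\tau',k',0)$ | none | none |
| sum $(k,k',k'',\beta)$ | $(\sigma,k,0)$ | $(\sigma,k',0)$ | $(\sigma,(k'')^*,0)$ |

Each edge has distinct endpoints. There are at most $6m$ edges in each set and at most $10m$ in total. Since each link has its own sites $\tau,\tau'$, we also have:

**(E)** If two distinct edges of $E_j$ have the same tail or the same head, then both have $v=0$.

*Noise laws.* Let $S$ be a uniform site, $D=4^{K+S}$, and $b=b(S)$. Then $Z_1=z(S,\xi)$, where
$$z(s,q)=4^{n+K+s}+\sum_{i=1}^n4^{i-1}q_i .$$
Assign to each edge the jump
$$w(s,s',v)=4^{n+K+s'}-4^{n+K+s}+\sum_{i=1}^n4^{i-1}v_i,$$
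and set
$$p=\frac1{20m^2\lambda},\qquad \mu=\frac\lambda p=20m^2\lambda^2 .$$
The variable $W_j$ equals the jump of each edge of $E_j$ with probability $p$, and equals zero otherwise.

This instance is constructed in time polynomial in $m$ and $\log\lambda$. With unary weights, the time is polynomial in $m$ and $\lambda$.

**Lemma 4.** For any strategy of cost $J$, the registers
$$\varphi_k(q)=\tfrac12\big[F_1(z(k,q))-F_1(z(-k,q))\big] \tag{3}$$
form a $\delta$-solution with $\delta=50\sqrt{mJ/\lambda}$.

See Appendix C for the proof.

**Lemma 5.** Suppose that a $\delta$-solution satisfies every link exactly and has all norms at most $\rho$, where $\rho\ge1$. Then
$$J^*\le400m\rho^2+\lambda\delta^2 .$$

See Appendix D for the proof. Combining the two lemmas gives the following.

**Lemma 6.** Suppose that there is an exact solution with all norms at most $\rho$, where $\rho\ge1$. For any strategy with $J\le\lambda^\gamma J^*$, the registers (3) form a $\delta$-solution with
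$$\delta=1000\,m\rho\,\lambda^{-(1-\gamma)/2}.$$

## IV. Main results for Problem 1

### A. Well-conditioned instances

**Theorem 1.** If one-way functions exist, there is no polynomial $P$ such that every well-conditioned instance has a strategy of size at most $P(\ell)$ with $J\le\lambda^\gamma J^*$.

*Proof.* Suppose that such a polynomial exists, and let $\Phi:\{0,1\}^r\to\{0,1\}^r$ be computable in polynomial time. We construct a polynomial-size inverter.

*Step 1: isolating preimages.* Choose $l\in\{1,\dots,r+1\}$ such that at least a fraction $1/(r+1)$ of all $x$ satisfy
$$2^{l-2}<|\Phi^{-1}(\Phi(x))|\le2^{l-1}. \tag{4}$$
For a binary $l\times r$ matrix $\Theta$, write $\bar x=(x,\Theta)\in\{0,1\}^d$, where $d=r+lr$. Define, with arithmetic modulo two,
$$\Psi(\bar x)=(\Phi(x),\Theta,\Theta x).$$
Call $\bar x$ *isolated* if (4) holds and $\bar x$ is the only preimage of $\Psi(\bar x)$. For $x'\ne x$, a uniform $\Theta$ satisfies $\Theta x'=\Theta x$ with probability $2^{-l}$. By a union bound, a uniform $\bar x$ is isolated with probability at least
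$$\varepsilon=\frac1{2(r+1)} .$$

*Step 2: a gate circuit.* Use coordinates $(a,y,o)\in\{0,1\}^n$. Here $a\in\{0,1\}^d$, the block $y$ holds a value of $\Psi$, and $o$ is workspace, padded so that $n$ is even.

Starting from $\mathbf 1$, apply Hadamard gates to $y$ and $o$. Next, compute $\Psi(a)$ into $y$ with NOT, CNOT, and Toffoli gates, and uncompute the workspace. The result is $2^{(n-d)/2}$ times the indicator of $\{y=\Psi(a),\,o=0\}$. Finally, apply Hadamard gates to $a$.

This gate circuit $U$ has $L=\operatorname{poly}(r)$ gates and no resets. For isolated $\bar x$,
$$(U\mathbf 1)(a,\Psi(\bar x),0)=2^{n/2-d}(-1)^{a\cdot\bar x}. \tag{5}$$

*Step 3: using the strategy.* Take the system of Lemma 3 and add the sum $\varphi_{\rm in}=\varphi_0+\varphi_0+\mathbf 1$. It has an exact solution with $\rho=\sqrt2$. Every $\delta$-solution satisfies
$$\|\varphi_{\rm out}-U\mathbf 1\|\le20L\delta. \tag{6}$$
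By Lemma 6, some $\lambda=\operatorname{poly}(r)$ ensures that any strategy with $J\le\lambda^\gamma J^*$ yields $\|\varphi_{\rm out}-U\mathbf 1\|\le\varepsilon$. The corresponding well-conditioned instance has polynomial length. Our assumption and (3) therefore give a polynomial-size circuit for the sign of $\varphi_{\rm out}$.

Consider a pair $(\bar x,a)$, with $\bar x$ isolated, at which this sign differs from that of (5). It contributes at least $2^{-2d}$ to $\|\varphi_{\rm out}-U\mathbf 1\|^2$. Distinct such pairs correspond to distinct points, so they make up at most a fraction $\varepsilon^2$ of all pairs.

Call $(\bar x,a)$ *good* if $\bar x$ is isolated and the signs are correct at $a,a\oplus e_1,\dots,a\oplus e_r$. The fraction of good pairs is at least
$$\varepsilon-(r+1)\varepsilon^2=\varepsilon/2 .$$
For a good pair, the product of the signs at $a$ and $a\oplus e_i$ is $(-1)^{x_i}$. Thus $x$ can be recovered from $\Psi(\bar x)$ and $a$.

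*Step 4: inversion.* Given a challenge $y'$, draw $\Theta$, $a$, and $h\in\{0,1\}^l$ uniformly. Run the recovery procedure on $(y',\Theta,h)$ and $a$.

Fix a good pair. By (4), the procedure receives exactly its data $(\Psi(\bar x),a)$ with probability at least
$$2^{l-2-r}\cdot2^{-lr}\cdot2^{-l}\cdot2^{-d}=\tfrac14\,2^{-2d}.$$
These events are disjoint for distinct good pairs. The inverter therefore succeeds with probability at least $\varepsilon/8=1/(16(r+1))$. Fixing its random bits in the best way shows that $\Phi$ is not one-way. ∎

**Remark 1.** The proof uses only $F_1=u_1(1)$. The action that is hard to compute is the first action of an agent who knows the state exactly.

### B. Unrestricted weights

**Lemma 7.** Let $\mathcal L\in\mathsf{PSPACE}$. Given $r$, one can construct in time $\operatorname{poly}(r)$ a register system with registers $\varphi,\varphi'$ and the sum $\varphi=\varphi'+\varphi_0+\mathbf 1$, and an integer $\Lambda$ with $2^{n/2+1}\le\Lambda\le2^{\operatorname{poly}(r)}$. There is also a polynomial-time map $x\mapsto q_x\in\{0,1\}^n$, and the following hold.

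1. Some exact solution has all norms at most $\Lambda$.
2. Every $\delta$-solution satisfies $|\varphi(q_x)-1_{\mathcal L}(x)|\le\Lambda\delta$ for all $x\in\{0,1\}^r$.

*Proof.* Decide $\mathcal L$ by a polynomial-space machine with unique accepting and rejecting configurations, both fixed by its step map. Append polynomially many work bits to the configurations. Define $\pi:\{0,1\}^n\to\{0,1\}^n$ by the following sequence: clear the work bits, compute the next configuration there, clear the configuration bits, copy the result back, and clear the work bits again.

This sequence consists of resets and NOT, CNOT, and Toffoli gates. Hence $U\varphi=\varphi\circ\pi$ is a gate circuit with $L=\operatorname{poly}(r)$ gates. Let $q_x,q_{\rm acc},q_{\rm rej}$ be the initial and halting configurations with zero work bits.

Apply Lemma 3, write $\varphi=\varphi_{\rm in}$, and add the constraints
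$$\varphi_{\rm out}=\varphi,\qquad \varphi=\varphi'+\varphi_0+\mathbf 1,\qquad \varphi(q_{\rm rej})=0,\qquad \varphi'(q_{\rm acc})=0 .$$
The indicator of the set of points whose iterates reach $q_{\rm acc}$ extends to an exact solution with all norms at most $\Gamma$.

In a $\delta$-solution, (G2) gives
$$|\varphi(q)-\varphi(\pi(q))|\le2^{n/2}(13L\Gamma+1)\delta\quad\text{for every }q.$$
The values $\varphi(q_{\rm acc})$ and $\varphi(q_{\rm rej})$ are within $2^{n/2+1}\delta$ of one and zero, respectively. The orbit of $q_x$ halts within $2^n$ steps. Both claims follow with $\Lambda=4^n(13L\Gamma^2+3)$. ∎

**Theorem 2.** The following are equivalent.

1. There is a polynomial $P$ such that every instance has a strategy of size at most $P(\ell)$ with $J\le\lambda^\gamma J^*$.
2. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

*Proof.* Assume the first statement and apply Lemma 7 to $\mathcal L\in\mathsf{PSPACE}$. By Lemma 6, some $\lambda=2^{\operatorname{poly}(r)}$ ensures $\Lambda\delta<1/2$. The resulting instance depends only on $r$ and has polynomial length. For its small strategy, (3) computes $\varphi(q_x)$ from two evaluations of $F_1$. Comparing this value with $1/2$ decides whether $x\in\mathcal L$. Thus $\mathcal L\in\mathsf{P/poly}$.

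Now assume the second statement. If $b=0$ almost surely, the zero strategy is optimal. Otherwise (P2) gives $J^*\ge\mathbb E[b^2]/4\ge2^{-O(\ell)}$. Since $J^*\le\lambda$ and every atom has probability at least $2^{-O(\ell)}$, the optimal actions have magnitude at most $2^{O(\ell)}$.

By (P1), truncating these actions to $k$ fractional bits increases the cost by at most $6\kappa4^{-k}$. Hence $k=O(\ell)$ suffices for $J\le2^\gamma J^*\le\lambda^\gamma J^*$. By (P3) and binary search, the bits of the truncated actions are computable in polynomial space from the instance and the observations. They therefore have polynomial-size circuits. ∎

**Remark 2.** The weights must grow in these lower bounds. Start from $u=0$ and iterate $u\leftarrow u-(Mu-c)/\kappa$. By (P1) and (P2), the $k$-th iterate costs at most
$$\big(1+3\lambda(1-1/\kappa)^{2k}\big)J^* .$$
By Lemma 1, each of its actions is computable in time $\ell^{O(k)}$. For bounded weights, any fixed factor greater than one is thus attainable in polynomial time.

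## V. Main results for Problem 2

We use two published facts about quantum computation.

- **(Q1)** Every problem in $\mathsf{BQP}$ is decided, with error at most $2^{-r}$ on inputs of length $r$, by a polynomial-time constructible circuit of NOT, Hadamard, and Toffoli gates applied to the all-zero state. This follows from [16], [17] and error reduction.
- **(Q2)** Suppose that a real symmetric matrix $M$, indexed by strings of polynomial length, has polynomial norm and polynomially many nonzero entries per row, which can be listed efficiently. Then $e^{\mathrm iMt}$ can be implemented in quantum polynomial time for polynomial $t$ and inverse-polynomial error [18].

**Theorem 3.** Problem 2 is $\mathsf{PSPACE}$-complete. Its restriction to well-conditioned instances is $\mathsf{BQP}$-complete.

*Proof.* Membership in $\mathsf{PSPACE}$ follows from (P3). Three claims remain.

*$\mathsf{PSPACE}$-hardness.* Given $x$, add the link $\varphi'(q_x)=0$ to the system of Lemma 7. If $x\in\mathcal L$, the exact solution of that lemma satisfies the new link. Lemma 5 then gives $J^*\le\theta:=400m\Lambda^2$.

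If $x\notin\mathcal L$, every $\delta$-solution has both $|\varphi(q_x)|\le\Lambda\delta$ and $|\varphi(q_x)-1|\le2^{n/2+1}\delta\le\Lambda\delta$. Hence $\delta\ge1/(2\Lambda)$, and Lemma 4 gives
$$J^*\ge\frac{\lambda}{10^4m\Lambda^2}.$$
Some $\lambda=2^{\operatorname{poly}(r)}$ makes this at least $\lambda^\gamma\theta$.

*$\mathsf{BQP}$-hardness.* Precede the circuit in (Q1) by a Hadamard gate on every coordinate. These gates map $\mathbf 1$ to the unit vector supported at the all-zero string. If necessary, append a Hadamard gate on a non-output coordinate to make their total number even.

Let $U$ be the resulting gate circuit, with $L$ gates, and let $C$ be the rejecting half-cube. Then $\|\Pi_CU\mathbf 1\|^2\le2^{-r}$ on yes-inputs, while $\|\Pi_CU\mathbf 1\|\ge1/2$ on no-inputs. Add to the system of Lemma 3 the constraints
$$\varphi_{\rm in}=\varphi_0+\varphi_0+\mathbf 1,\qquad \varphi_{\rm out}=\varphi'+\varphi_0,\qquad \Pi_C\varphi'=0 .$$
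The first two are sums and the third is a link.

On a yes-input, use (G1) and take $\varphi'=(I-\Pi_C)U\mathbf 1$. Lemma 5 gives $J^*\le800m+\lambda2^{-r}$.

On a no-input, (6) shows that every $\delta$-solution satisfies $1/2\le(20L+2)\delta\le22L\delta$. Lemma 4 gives
$$J^*\ge\frac{\lambda}{5\cdot10^6\,mL^2}.$$
Set $\theta=801m$, and choose $\lambda=\operatorname{poly}(r)$ so that this bound is at least $\lambda^\gamma\theta$. We have $\lambda2^{-r}\le1$ except for finitely many inputs, which the reduction handles by a table.

*Membership in $\mathsf{BQP}$.* The promised gap is at least $2^\gamma-1$. It therefore suffices to estimate
$$J^*=\lambda\mathbb E[b^2]-c^\intercal M^{-1}c$$
within a small additive constant. The case $c=0$ is immediate.

Index the realizations of the information of $F_j$ by $(\xi,D,W_1,\dots,W_{j-1})$, and extend $M$ by the identity on unused strings. The entries of $c$ are $\pm\lambda b\sqrt{\mathbb P(\iota)}$ for the decisions $F_j$, and zero for the decisions $G_j$. Thus $c$ is the tensor product of a uniform vector in $\xi$ and an explicit vector with polynomially many nonzero entries. Its normalization can be prepared efficiently.

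As in [10], apply phase estimation for $e^{\mathrm iM/\kappa}$ to this state, using (P1) and (Q2). This samples an eigenvalue of $M$ from the spectral distribution of $c$, to inverse-polynomial accuracy. The reciprocal is bounded and 1-Lipschitz on $[1,\kappa]$. Averaging the reciprocals of polynomially many samples, clipped to this interval, estimates $c^\intercal M^{-1}c/c^\intercal c$ to any prescribed inverse-polynomial accuracy. This is enough because $c^\intercal c\le3\ell^2$. ∎

## VI. Discussion and conclusion

If the major agent observes its state, the plant studied here is solved by [1] for all the noise laws considered. If it observes only $y_0$ but the noise is Gaussian, a linear strategy is optimal [2]. With partial observation and non-Gaussian noise together, the following picture emerges.

- Estimation is no longer the only difficulty. Both filters are easy, yet under the assumption of Theorem 1 no efficient use of them guarantees near-optimal control.
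- The exponent in the lower bounds is sharp. Every power $\lambda^\gamma$ with $\gamma<1$ is excluded, while zero control achieves $1+3\lambda$.
- A complexity assumption cannot be avoided without separating complexity classes. By Theorem 2, an unconditional version of Theorem 1 would prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

These are worst-case statements. The noise laws are discrete and time dependent, and the scalar observations carry polynomially many bits. The results do not exclude efficient controllers for restricted families, such as log-concave noise.

## Appendix A: Proof of Lemma 2

**(P1)** We have $u^\intercal u=\mathbb E\sum_j(F_j^2+G_j^2)$. Pointwise, the quadratic part of (2) lies between $\sum_j(F_j^2+G_j^2)$ and $\kappa$ times this sum. The linear part is $-2\lambda\mathbb E[b(F_1-F_2-F_3)]$, and $b$ is known to each $F_j$. Hence $c^\intercal c=3\lambda^2\mathbb E[b^2]$.

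Two coordinates of $u$ interact only if their realizations $\iota,\iota'$ are compatible with a common $\omega$. The entry of $M$ is then the corresponding coefficient of the quadratic form, multiplied by $\mathbb P(\iota,\iota')/\sqrt{\mathbb P(\iota)\mathbb P(\iota')}$. Lemma 1 gives the remaining claims.

**(P2)** By Cauchy–Schwarz,
$$b^2\le(3+1/\lambda)\Big[\sum_jF_j^2+\lambda(F_1-F_2-F_3-b)^2\Big].$$
Multiply by $\lambda$ and take expectations under an optimal strategy. The left side becomes the cost of the zero strategy.

**(P3)** Use the unscaled actions as unknowns and clear denominators. The optimality equations form a nonsingular integer system of dimension $2^{\operatorname{poly}(\ell)}$, with entries computable in polynomial time. By Cramer's rule and the Schur complement formula, each optimal action and the optimal cost are ratios of determinants of this size.

Integer determinants, products, and comparisons are computable in logspace-uniform $\mathsf{NC}^2$ [19], and hence in space polylogarithmic in their input length. Recomputing matrix entries when needed gives space polynomial in $\ell$. ∎

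## Appendix B: Proof of Lemma 3

Replace the Hadamard gates alternately by $\sqrt2H_i=X_i+\Delta_i$ and by $H_i/\sqrt2=(X_i+\Delta_i)^{-1}$. Their number is even, so $U$ is unchanged. Every product of consecutive gates now has norm at most $\Gamma$.

For each gate $B$, we give constraints expressing $\psi=B\varphi$, and bound $\|\psi-B\varphi\|$ in a $\delta$-solution.

1. *$B=X_i$.* Use the two links $\psi(q)=\varphi(q\pm e_i)$. The error is at most $2\delta$.

2. *$B=\Delta_C$.* Introduce registers $\alpha,\alpha'$ and the sums $\varphi=\alpha+\alpha'$ and $\alpha'=\psi+\alpha$. Require $\alpha'$ to vanish on $C$. Require $\alpha$ to vanish on each of the at most three half-cubes whose union is the complement of $C$. The identity
$$\psi-\Delta_C\varphi=(\psi+\alpha-\alpha')+2\Pi_C\alpha'-2(I-\Pi_C)\alpha+\Delta_C(\alpha+\alpha'-\varphi)$$
bounds the error by $10\delta$. The exact solution has $\alpha=\Pi_C\varphi$ and $\alpha'=(I-\Pi_C)\varphi$.

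3. *$B=X_i+\Delta_i$.* Add the outputs of the first two constructions with one sum. The error is at most $13\delta$.

4. *$B=(X_i+\Delta_i)^{-1}$.* Use the third construction with input and output exchanged. The error is at most $13\delta/\sqrt2$.

5. *$B=V_i$.* Construct $\alpha=X_i\varphi$, and add the links $\psi(q)=\varphi(q-e_i)$ and $\psi(q)=\alpha(q+e_i)$. The error is at most $4\delta$.

Concatenate these constructions. In an exact solution, each auxiliary register has norm at most that of the input or output of its gate. This proves (G1). Each of the $L$ errors is at most $13\delta$ and is amplified by at most $\Gamma$. This proves (G2). ∎

## Appendix C: Proof of Lemma 4

Let $f_j(s,q)$ be the value of $F_j$ when all its arguments in (1) equal $z(s,q)$. Let $g_j(y)$ be the value of $G_j$ when all its arguments equal $y$. Put $\delta_0=\sqrt{10mJ/\lambda}$.

The event $W_1=W_2=W_3=0$ has probability at least $1-10mp\ge1/2$. Each site has probability at least $1/(5m)$. Restricting (2) to this event and to $S=s$, and using $\mu\ge\lambda$, gives
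$$\|f_1(s,\cdot)-f_2(s,\cdot)-f_3(s,\cdot)-b(s)\mathbf 1\|\le\delta_0, \tag{7}$$
$$\|f_j(s,\cdot)-g_j(z(s,\cdot))\|\le\delta_0. \tag{8}$$

Fix an edge $(s,s',v)\in E_j$. With probability at least $p/2$, the variable $W_j$ equals its jump and the other two jumps vanish. Suppose also that $S=s$, $\xi=q$, and $q+v\in\{0,1\}^n$. Then $F_j=f_j(s,q)$ and $G_j=g_j(z(s',q+v))$. Since $\mu p=\lambda$, their difference, as a function of $q$, has norm at most $\delta_0$. Together with (8) at $s'$, this gives
$$\|f_j(s,\cdot)-f_j(s',\cdot+v)\|\le2\delta_0, \tag{9}$$
where the difference is extended by zero outside its domain.

Define $\bar f_j(s)=\frac12[f_j(s,\cdot)-f_j(-s,\cdot)]$. The function $b$ is odd and the edge sets are closed under mirroring. Hence (7) and (9) also hold for $\bar f_j$. Moreover, $\bar f_j(0)=0$ and $\bar f_1(k)=\varphi_k$.

A link is represented by three consecutive edges, so its residual has norm at most $6\delta_0$.

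At a register site $k$, (9) gives $\|\bar f_3(k)\|\le2\delta_0$. By (7),
$$\|\bar f_2(k)-\varphi_k\|\le3\delta_0 .$$
At $k^*$, (9) gives $\|\bar f_1(k^*)-\varphi_k\|\le2\delta_0$ and $\|\bar f_2(k^*)\|\le2\delta_0$. By (7),
$$\|\bar f_3(k^*)-\varphi_k\|\le5\delta_0 .$$
Both bounds are trivial for $k=0$.

At the site $\sigma$ of a sum $(k,k',k'',\beta)$, the functions $\bar f_1(\sigma),\bar f_2(\sigma),\bar f_3(\sigma)$ are therefore within $2\delta_0,5\delta_0,7\delta_0$ of $\varphi_k,\varphi_{k'},\varphi_{k''}$, respectively. By (7), the residual of the sum has norm at most $15\delta_0\le50\sqrt{mJ/\lambda}$. ∎

## Appendix D: Proof of Lemma 5

*Step 1: values at the sites.* Define $(f_1,f_2,f_3)(s,\cdot)$ to be

- $(\varphi_k,\varphi_k,0)$ at $k$ and $(\varphi_k,0,\varphi_k)$ at $k^*$;
- $(\varphi_k,\varphi_k,0)$ at $\tau$ and $(\varphi_{k'},\varphi_{k'},0)$ at $\tau'$, for a link $(k,k',v)$;
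- $(\varphi_k,\varphi_{k'},\varphi_{k''})$ at $\sigma$, for a sum $(k,k',k'',\beta)$.

Extend these functions oddly in $s$, with value zero at site $0$. The left side of (7) is then at most $\delta$ at every site. Since the links hold exactly, every edge of $E_j$ satisfies
$$f_j(s,q)=f_j(s',q+v)\quad\text{whenever }q,\ q+v\in\{0,1\}^n. \tag{10}$$

*Step 2: extension to one jump.* We claim that the rule
$$h_j(z(s,q)+w)=f_j(s,q),\qquad w\in\operatorname{supp}W_j, \tag{11}$$
is consistent. Suppose that $z(s_0,q)+w=z(s_1,q')+w'$.

The difference of the two sides is a combination of distinct powers of four with integer coefficients in $[-3,3]$. Such a combination vanishes only if every coefficient does, since its lowest nonzero coefficient would have to be divisible by four. We may therefore compare coefficients. Write $[s]$ for the unit vector indexed by site $s$.

If $w=w'$, then $(s_0,q)=(s_1,q')$.

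Suppose that $w=w(s,s',v)$ and $w'=0$, the reverse case being symmetric. Then $q'=q+v$ and $[s_0]+[s']=[s_1]+[s]$. Since $s\ne s'$, we have $s_0=s$ and $s_1=s'$. The two values in (11) agree by (10).

Finally, suppose that $w,w'$ come from distinct edges $(s,s',v)$ and $(t,t',v')$. Then
$$q+v=q'+v',\qquad [s_0]-[s_1]=[s]+[t']-[s']-[t].$$
If $s\ne t$ and $s'\ne t'$, the right side of the second equation has 1-norm four, which is impossible. The edges therefore share a tail or a head. By (E), $v=v'=0$, and so $q=q'$. Being distinct, the edges do not share both endpoints.

If $s=t$, then $(s_0,s_1)=(t',s')$, and both values equal $f_j(s,q)$ by (10). If $s'=t'$, then $(s_0,s_1)=(s,t)$, and both values equal $f_j(s',q)$. This proves the claim.

Set $h_j=0$ at all integers not covered by (11). The support of $W_j$ has at most $7m$ points, so $\sum_yh_j(y)^2\le7mN2^n\rho^2$. Since $Z_1$ is uniform on $N2^n$ points,
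$$\mathbb E[h_j(Z_1+a)^2]\le7m\rho^2\quad\text{for every integer }a. \tag{12}$$

*Step 3: the strategy.* Take
$$F_j=h_j(Z_j),\qquad G_j=h_j(Z_{j+1}).$$
These decisions satisfy (1). By (12), each has second moment at most $7m\rho^2$ conditional on any value of $(W_1,W_2,W_3)$. The first term of (2) thus contributes at most $42m\rho^2$.

Some jump is nonzero with probability at most $\eta=10mp=1/(2m\lambda)$. When all jumps vanish, $F_j=f_j(S,\xi)$. The second term therefore contributes at most
$$\lambda\delta^2+4\lambda\eta(21m\rho^2+1)\le\lambda\delta^2+44\rho^2 .$$

If $W_j=0$, then $F_j=G_j$. By (11), the same holds if all earlier jumps vanish. Disagreement therefore requires $j\in\{2,3\}$, $W_j\ne0$, and a nonzero earlier jump. For each such $j$ this event has probability at most $\eta^2$. The third term contributes at most
$$2\mu\eta^2\cdot28m\rho^2=280m\rho^2 .$$
The three contributions sum to at most $400m\rho^2+\lambda\delta^2$. ∎
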